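# Travelling waves from excitation alone in a neural field with stochastic resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether purely excitatory coupling can generate patterns in the neural field with stochastic resets of Avitabile and Davydov. We treat quadratic intrinsic dynamics on a ring, with a constant reset value and a continuous, even, nonnegative kernel. The only stationary solution is uniform. We prove that it is locally exponentially stable for every time constant $\tau$ if and only if the kernel is positive semidefinite. If one Fourier coefficient of the kernel is negative, the uniform state is unstable for all small $\tau$, and for all but countably many of these $\tau$ the field has a travelling wave. The coupling strength is arbitrary, and the parameters need not be near a bifurcation. Some restriction on $\tau$ is necessary for the instability, since at $\tau=1$ the uniform state is stable for every such kernel.

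## 1. Introduction

Neural fields are studied largely for the patterns they support, and these patterns are usually attributed to inhibition [2], adaptation or delays. Consider the classical equation $\partial_tu=-u+w*\Theta(u)$, which arises as a limit of spiking networks without resets [5]. If $w$ is even and $\Theta$ is increasing, it has a Lyapunov functional of Hopfield type [16], so no wave can travel around a ring.

Avitabile and Davydov [3] obtained a different field from Galves–Löcherbach networks under the Poisson Hypothesis. It retains the resets and allows quadratic intrinsic dynamics:
$$
\begin{aligned}
\lambda(x,t)=\lambda(x,0)&+\frac1\tau\int_0^t\big(b+\lambda(x,s)^2\big)\,ds+\int_0^t\!\!\int_D w(x,y)\,\mathbf E[\lambda(y,s)]\,dy\,ds\\
&+\int_0^t\big(r(x)-\lambda(x,s^-)\big)\,N_x(ds).
\end{aligned}\tag{1.1}
$$
Here the point process $N_x$ has stochastic intensity $\lambda(x,t^-)$. The dynamics of (1.1) are not studied in [3]. We ask whether this field can form patterns with symmetric, instantaneous, purely excitatory coupling, and if so, for which kernels.

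The closest rigorous results concern models without space. Fournier and Löcherbach [12] proved convergence to equilibrium when there is no intrinsic drift. For Lipschitz drifts, Cormier [6] gave a spectral criterion for local stability and verified it when the stationary density is nonincreasing; see [7] for a recent extension of the criterion. Cormier, Tanré and Veltz [8] constructed small periodic solutions near a Hopf point, under spectral and nonresonance assumptions. For explosive drifts, Veltz [19] proved well-posedness with a delay and the existence of stationary laws.

In spatially extended models, instabilities have been analysed for renewal neurons in [9], where the existence of travelling waves is proposed for further study, and for a mean-field approximation of soft-threshold networks with delays in [20]. Waves of deterministic theta neurons are constructed in [18], and waves in Ott–Antonsen fields with synaptic dynamics are computed in [4].

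We consider (1.1) on a ring, with constant $r$ and a continuous, even, nonnegative convolution kernel, and prove the following.

1. There are no stationary patterns.
2. If the kernel is positive semidefinite, or if $\tau=1$, the uniform state is locally exponentially stable.
3. If the kernel is not positive semidefinite, the uniform state is unstable for all small $\tau$, and travelling waves exist for all but countably many of these $\tau$.

For example, the kernel $1+\cos x$ never destabilises the uniform state, while $\max(\cos x,0)$ produces waves. Both are excitatory and decrease with distance. We know of no earlier existence proof for travelling waves in a neural field with stochastic resets.

The mechanism can be described informally. For small $\tau$ the neurons are nearly deterministic oscillators, and excitation pushes their phases apart. A negative Fourier coefficient reverses this effect in one spatial mode, much as repulsive phase oscillators form twisted states [14].

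The proof has three steps: (i) we write the response of a neuron to an input of any size as an exact integral formula; (ii) we locate the zeros of the resulting dispersion functions; (iii) we show that unstable zeros are a topological obstruction to the absence of waves. Step (i) is a variation-of-constants argument in the spirit of [6, 7], and the linearisation belongs to the renewal theory of [13]. The monotonicity of the stationary density is exploited as in [6, 12]. Step (iii) draws on global Hopf bifurcation and $S^1$-degree theory [1, 10, 17]. It needs only continuity, which matters because the interspike density is unbounded when $\tau<1$.

Section 2 defines the model, Section 3 states the results, and Section 4 contains the proofs.

## 2. Formal model definition

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $*$ for convolution on $\mathbb T$, $\star$ for convolution in time, and $\hat\varphi(z)=\int_0^\infty e^{-zt}\varphi(t)\,dt$. For a signed measure $h$ on $\mathbb R_+$, $\|h\|$ is its total variation norm and $\langle h,\varphi\rangle=\int\varphi\,dh$. The following assumption is in force throughout.

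**Assumption 1.** The domain is $\mathbb T$, and $b>0$, $\tau>0$, $r\ge0$ are constants. The kernel is $w(x,y)=w(x-y)$, where $w\in C(\mathbb T)$ is even, nonnegative and not identically zero.

Set $w_k=\int_{\mathbb T}w(x)\cos kx\,dx$, so that $|w_k|\le w_0$ and $w_k\to0$. The kernel is positive semidefinite when all $w_k\geq0$.

From now on we measure time in units of $\tau$. The spiking intensity then becomes $f(\lambda)=\tau\lambda$.

**Definition 2.1 (Driven neuron).** An *input* is a locally integrable function $I\ge0$ of time. The neuron driven by $I$ follows
$$\dot\lambda=b+\lambda^2+I(t),\tag{2.1}$$
spikes at rate $f(\lambda)$, and is reset to $r$ at each spike. Its transition operators are denoted $P^I_{s,t}$, or $P_{s,t}$. If its law at time $t$ is $p_t$, its *firing rate* is $n(t)=\langle p_t,f\rangle$.

Let $\Lambda$ solve (2.1) from time $s$, and put $u(t)=\exp(-\int_s^t\Lambda)$. Then
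$$u''=-(b+I)u,\qquad u(s)=1,\qquad u'(s)=-\Lambda(s).\tag{2.2}$$
The function $\Lambda=-u'/u$ blows up at the first zero $t^*$ of $u$, and $t^*-s\le\pi/(2\sqrt b)$. The probability of no spike in $(s,t]$ is $u(t)^\tau$ for $t<t^*$. Hence the neuron almost surely spikes before it blows up. As $\tau\to0$ the spike time concentrates at $t^*$, so $\tau$ measures the noise.

**Definition 2.2 (Solutions and waves).** A *solution* of the field is a measurable family of probability measures $(p_t(x))_{x\in\mathbb T,\,t\ge0}$ on $\mathbb R_+$ such that $n(x,t)=\langle p_t(x),f\rangle$ is locally integrable on $\mathbb T\times[0,\infty)$ and
$$p_t(x)=p_0(x)P^{I(x,\cdot)}_{0,t},\qquad I=w*n.$$
It is *stationary* if it does not depend on $t$. It is a *travelling wave* if $p_t(x)=p_0(x+ct)$ for some $c>0$, and $n(\cdot,0)$ is bounded and not almost everywhere constant.

This is (1.1), written for the laws of $\lambda(x,\tau t)$.

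For a constant input $I$, set
$$\omega=\sqrt{b+I},\qquad T=\frac1\omega\operatorname{arccot}\frac r\omega\le\frac{\pi}{2\omega},\qquad v(y)=\frac{\sin\omega y}{\sin\omega T}.$$
A neuron at $\lambda=\omega\cot\omega y$ would blow up after time $y$, and it survives for a time $a<y$ with probability $(v(y-a)/v(y))^\tau$. Its spikes form a renewal process, with stationary rate and stationary density
$$\Gamma(I)=\Big(\int_0^Tv(y)^\tau dy\Big)^{-1},\qquad g_I(\lambda)=\frac{\Gamma(I)}{\lambda^2+\omega^2}\Big(\frac{r^2+\omega^2}{\lambda^2+\omega^2}\Big)^{\tau/2}\mathbf 1_{\{\lambda\ge r\}}.\tag{2.3}$$

## 3. Main results

We first record that solutions exist and that there are no stationary patterns.

**Proposition 3.1.** *Every measurable family of initial laws gives rise to a solution. There is exactly one stationary solution, namely $p(x)=g_{I_*}$, where $I_*$ is the unique root of $I=w_0\Gamma(I)$.*

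We call $g=g_{I_*}$ the *uniform state* and write $n_*=\Gamma(I_*)$. We do not need uniqueness for the initial-value problem, because the next two notions refer to every solution.

The uniform state is *locally exponentially stable* if there are $C,\sigma>0$ such that every solution with $\epsilon_0=\sup_x\|p_0(x)-g\|$ small enough satisfies
$$\|p_t(x)-g\|+\int_t^{t+1}|n(x,s)-n_*|\,ds\le C\epsilon_0e^{-\sigma t}\qquad\text{for all }x,t.$$
It is *unstable* if there are $\delta>0$ and initial laws with arbitrarily small $\epsilon_0$ from which every solution satisfies $\sup_{x,t}\int_t^{t+1}|n(x,s)-n_*|\,ds>\delta$.

**Theorem 3.2 (Stability or waves).** *Let Assumption 1 hold.*

1. *If $w_k\ge0$ for all $k$, the uniform state is locally exponentially stable for every $\tau>0$.*
2. *If $w_\ell<0$ for some $\ell\geq1$, there is $\tau_0>0$ such that the uniform state is unstable for every $\tau\in(0,\tau_0)$. For all but countably many $\tau\in(0,\tau_0)$, the field has a travelling wave that is $2\pi/\ell$-periodic in $x$.*
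3. *If $\tau=1$, the uniform state is locally exponentially stable whatever the signs of the $w_k$.*

Part 1 covers periodised Gaussian and exponential kernels. Part 2 covers $w(x)=J\max(\cos x,0)$ for every $J>0$, since then $w_4=-2J/15$.

The waves come from a criterion that holds for every $\tau$. From now on $\omega$, $T$ and $v$ are evaluated at $I_*$. Since $g$ decreases on $[r,\infty)$,
$$\nu(d\lambda)=-\frac{g'(\lambda)}{g(r)}\mathbf 1_{\{\lambda>r\}}\,d\lambda$$
is a probability measure. Under $\nu$, the time $y$ to blow-up has distribution function $v(y)^{2+\tau}$. The survival functions of a neuron with input $I_*$, started from $\delta_r$ and from $\nu$, are therefore
$$S_0(a)=v(T-a)^\tau,\qquad S_1(a)=(2+\tau)\int_a^Tv(y-a)^\tau v(y)v'(y)\,dy\tag{3.1}$$
for $a<T$, and zero afterwards. Let $q_i=-S_i'$ be the corresponding densities. For $\operatorname{Re}z\ge0$, $z\ne0$, we have $|\hat q_i(z)|<1$ and $z\hat S_i=1-\hat q_i$. So $\hat S_0$ does not vanish on $\operatorname{Re}z\ge0$, and there we define the *dispersion functions*
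$$D_k(z)=1-\gamma_k\Big(1-\frac{\hat S_1(z)}{\hat S_0(z)}\Big),\qquad \gamma_k=w_k\,g(r)=\frac{w_k}{w_0}\,\frac{I_*}{r^2+b+I_*}.\tag{3.2}$$
Note that $|\gamma_k|<\sin^2\omega T\le1$.

**Theorem 3.3 (Linear instability forces a wave).** *Let Assumption 1 hold. Suppose that no $D_k$ vanishes on the imaginary axis, and that some $D_k$ has a zero with positive real part. Then the field has a travelling wave.*

We do not determine the stability of the waves or the best value of $\tau_0$. We also leave open whether the uniform state attracts all solutions in parts 1 and 3 of Theorem 3.2.

## 4. Proofs

### 4.1. Estimates for the driven neuron

Let $\mathcal I_A$ be the set of inputs with $\int_t^{t+1}I\le A$ for all $t$. We say that $I^j\to I$ in $\mathcal I_A$ if the primitives $\int_0^tI^j$ converge to $\int_0^tI$ locally uniformly.

**Lemma 4.1.**

*(a) For each $L>0$ there is $C_L$ such that, for every input and every initial law,*
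$$\int_s^tn\le C_L(1+t-s)+\frac1L\int_s^tI.$$

*(b) For each $A$ there are $C,\kappa>0$ such that, for $I\in\mathcal I_A$ and every signed measure $h$ of zero mass,*
$$\|hP_{s,t}\|+\int_t^{t+1}|\langle hP_{s,t'},f\rangle|\,dt'\le Ce^{-\kappa(t-s)}\|h\|.$$

*(c) For each finite signed measure $h$, the map $I\mapsto\langle hP^I_{0,\cdot},f\rangle$ is continuous from $\mathcal I_A$ to $L^1_{\rm loc}([0,\infty))$. If $h$ has zero mass, it is continuous into $L^1(e^{\sigma t}dt)$ for each $\sigma<\kappa$.*

*Proof.* Let $I\in\mathcal I_A$, $R=r+A+1$ and $\delta=1/(b+R^2)$. After a reset, the flow stays below $R$ for a time $\delta$. Each interspike interval thus exceeds $\delta$ with conditional probability at least $e^{-\tau R}$. So the number of spikes in a bounded interval has geometric tails, uniformly over $\mathcal I_A$ and over initial laws. Its expectation is the integral of $n$.

(a) The quantity $\min(\lambda,r+L)$ lies in $[0,r+L]$ and grows between spikes at rate at most $b+(r+L)^2+I$. A spike from above $r+L$ lowers it by $L$. Each other spike raises it by at most $r$, and the expected number of those spikes is at most $\tau(r+L)(t-s)$. Summing the increments and taking expectations gives (a).

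(b) Drive two copies of the neuron by one Poisson measure of unit intensity on $\mathbb R_+^2$, so that a point $(t,z)$ causes a spike when $z\le\tau\lambda(t^-)$. Between spikes, a copy spends at most $\epsilon/b$ units of time in $[0,\epsilon]$. By (a), we can fix $\epsilon$ so that its expected time in $[0,\epsilon]$ during a unit interval is at most $1/4$, from any starting point.

Let $Z$ count the points of this interval with $z\le\tau\epsilon$ that arrive while both copies exceed $\epsilon$. Then $\mathbf EZ\ge\tau\epsilon/2$ and $\mathbf EZ^2\le\tau\epsilon+(\tau\epsilon)^2$. Hence
$$\mathbf P(Z\ge1)\ge\frac{\tau\epsilon}{4(1+\tau\epsilon)}.$$
At such a point both copies are reset, and they agree afterwards. Iterating bounds $\|hP_{s,t}\|$. The integral is then bounded by applying (a) to the positive and negative parts of $hP_{s,t}$.

(c) The function $Y=\Lambda-\int_s^tI$ solves $\dot Y=b+(Y+\int_s^tI)^2$. So if $I^j\to I$, the flows converge locally uniformly before the blow-up time of the limit. The densities of the next spike time converge pointwise on that interval, which carries the whole limiting mass. By Scheffé's lemma they converge in $L^1$.

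By induction, the law of each successive spike time converges in total variation. The geometric tails allow us to sum these laws, which proves the first assertion. The second follows from the first and (b). ∎

### 4.2. Proof of Proposition 3.1

*A priori bound.* For a solution, let $M=\int_{\mathbb T}\int_t^{t+1}n$. Lemma 4.1(a) with $L=4\pi\|w\|_\infty$ gives $M\le4\pi C_L+M/2$. So there is $A$, independent of the solution, such that
$$I(x,\cdot)\in\mathcal I_A\quad\text{for all }x.\tag{4.1}$$

*Existence.* Solve step by step the delayed problem $I^j(x,t)=(w*n^j)(x,t-1/j)$, with $n^j=0$ at negative times. The argument above, applied to the supremum of $M$ over bounded sets of $t$, gives (4.1) uniformly in $j$.

We claim that $(n^j)$ is uniformly integrable on $\mathbb T\times[0,t_1]$ for each $t_1$. Spikes from below a level $L$ contribute at most $\tau L$ to $n^j$. By (2.2), a trajectory starting below $R\ge r$ has $|u'|\le C_{R,t_1}$, so it reaches $L$ without spiking with probability at most $(C_{R,t_1}/L)^\tau$. Spikes from above $L$ therefore contribute total mass at most
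$$\int_{\mathbb T}p_0(x)\big((R,\infty)\big)\,dx+C_{t_1}(C_{R,t_1}/L)^\tau.$$
This is small if we choose first $R$ and then $L$ large, which proves the claim.

A subsequence of $(n^j)$ thus converges weakly in $L^1_{\rm loc}$ to some $n$. For each $x$, the primitives of $I^j(x,\cdot)$ converge to that of $(w*n)(x,\cdot)$. The convergence is locally uniform because the primitives are monotone and the limit is continuous. By Lemma 4.1(c) and dominated convergence, $n$ agrees almost everywhere with the firing rate of the neurons driven by $w*n$. Their laws form a solution.

*Stationary solutions.* By Lemma 4.1(b), $g_I$ is the only invariant law for a constant input $I$. Stationary solutions therefore correspond to positive continuous solutions of $n=\Gamma(w*n)$.

The function $\Gamma$ is increasing, since a larger input raises the flow. With $\phi=\omega T\in(0,\pi/2]$, computed at a general $I$,
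$$\frac{\omega}{\Gamma(I)}=\phi\int_0^1\Big(\frac{\sin\phi s}{\sin\phi}\Big)^\tau ds.$$
The right side increases with $\phi$, because $y\cot y$ is decreasing, and $\phi$ is nondecreasing in $I$. So $\Gamma(I)/\sqrt{b+I}$ is nonincreasing, and
$$\Gamma(I)\le\Gamma(\theta I)\le\sqrt\theta\,\Gamma(I)\qquad(\theta\ge1).\tag{4.2}$$
Consequently, for any constants $a,\alpha\ge0$, the map
$$n\mapsto\Gamma(a+\alpha\,w*n)\tag{4.3}$$
contracts the complete metric $\sup|\log(n/\tilde n)|$ on positive continuous functions by a factor $1/2$. It preserves constants, so its unique fixed point is constant. Take $a=0$ and $\alpha=1$. ∎

### 4.3. The response formula and local stability

Define the *response kernel* of an input $I$ by
$$\chi_I(t)=g(r)\,\big\langle(\nu-\delta_r)P^I_{0,t},f\big\rangle,\qquad\chi=\chi_{I_*}.$$
Lemma 4.1(b) and (c) apply to it.

**Lemma 4.2.** *The law and the firing rate of the neuron driven by any input $I$ satisfy*
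$$p_t-g=(p_0-g)P_{0,t}+g(r)\int_0^t(I(s)-I_*)(\nu-\delta_r)P_{s,t}\,ds\tag{4.4}$$
*and, for almost every $t$,*
$$n(t)-n_*=\langle(p_0-g)P_{0,t},f\rangle+\int_0^t(I(s)-I_*)\,\chi_{I(s+\cdot)}(t-s)\,ds.\tag{4.5}$$

*Proof.* Let $Q_{s,t}$ be the transition operators of the neuron killed at its first spike, and put $h_s=g(r)(I(s)-I_*)(\nu-\delta_r)$.

Suppose first that $I$ is continuous. For $\varphi\in C^1_c([0,\infty))$, the function $\psi_s=Q_{s,t}\varphi$ is $C^1$ and compactly supported, and it satisfies
$$\partial_s\psi_s=-(b+\lambda^2+I(s))\psi_s'+f\psi_s.$$
By (2.3), $((b+\lambda^2+I_*)g)'=-fg$ on $(r,\infty)$, and $(b+r^2+I_*)g(r)=n_*$. Integration by parts gives $\frac d{ds}\langle g,\psi_s\rangle=\langle n_*\delta_r-h_s,\psi_s\rangle$. Hence
$$g=gQ_{0,t}+\int_0^t(n_*\delta_r-h_s)Q_{s,t}\,ds.$$
This identity extends to all inputs by approximation in $L^1$.

Let $\tilde g_t=gP_{0,t}-\int_0^th_sP_{s,t}\,ds$. Decomposing at the last spike gives
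$$\tilde g_t=gQ_{0,t}+\int_0^t\big(\langle\tilde g_s,f\rangle\delta_r-h_s\big)Q_{s,t}\,ds.$$
So $\tilde g_t-g=\int_0^td(s)\,\delta_rQ_{s,t}\,ds$, where $d(s)=\langle\tilde g_s-g,f\rangle$ is locally integrable. Pairing with $f$ gives $d(t)=\int_0^td(s)q(t,s)\,ds$, where $q(\cdot,s)$ is the density of the next spike after a reset at time $s$. After $j$ iterations,
$$\int_0^t|d|\le\int_0^t|d(s)|\;\mathbf P\big(\text{at least $j$ spikes in $(s,t]$}\mid\lambda(s)=r\big)\,ds.$$
The right side tends to zero as $j\to\infty$. Thus $\tilde g_t=g$, which is (4.4). Pairing with $f$ gives (4.5). ∎

Take $I$ constant and $p_0=g_I$ in (4.5), and let $t\to\infty$. This yields
$$\Gamma(I)-n_*=(I-I_*)\int_0^\infty\chi_I.\tag{4.6}$$
Hence $\hat\chi(0)=\Gamma'(I_*)$, and (4.2) gives
$$|w_k\hat\chi(0)|\le I_*\Gamma'(I_*)/\Gamma(I_*)\le\tfrac12.\tag{4.7}$$

For the input $I_*$, the firing rates started from $\delta_r$ and from $\nu$ have Laplace transforms $\hat q_0/(1-\hat q_0)$ and $\hat q_1/(1-\hat q_0)$. Therefore
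$$D_k=1-w_k\hat\chi.$$
Let $\kappa$ be given by Lemma 4.1(b) for $\mathcal I_{2A}$, with $A$ as in (4.1). Then $\hat\chi$ is holomorphic on $\operatorname{Re}z>-\kappa$, and on $\operatorname{Re}z\ge-\kappa/2$ it tends to zero at infinity. Since $w_k\to0$, the functions $D_k$ have only finitely many zeros in total in the latter half-plane.

**Lemma 4.3.** *If no $D_k$ vanishes on $\operatorname{Re}z\ge0$, the uniform state is locally exponentially stable. If $D_k(z_0)=0$ for some $k\ge1$ and $\operatorname{Re}z_0>0$, it is unstable.*

*Proof.* For a solution, put $\eta=I-I_*$. By (4.5),
$$\eta=w*(\chi\star\eta)+w*\psi,\qquad\psi=\psi^1+\psi^2,\tag{4.8}$$
where
$$\psi^1(x,t)=\big\langle(p_0(x)-g)P^{I(x,\cdot)}_{0,t},f\big\rangle,\qquad\psi^2(x,t)=\int_0^t\eta(x,s)\big(\chi_{I(x,s+\cdot)}-\chi\big)(t-s)\,ds.$$
In the first case, choose $\beta\in(-\kappa/2,0)$ so that no $D_k$ vanishes on $\operatorname{Re}z\ge\beta$, and let $t_1<\infty$ be arbitrary. In the second, choose $\beta\in(0,\operatorname{Re}z_0)$ so that no $D_k$ vanishes on $\operatorname{Re}z=\beta$, and let $t_1=\infty$. Put
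$$[\eta]_p=\int_0^{t_1}e^{-\beta t}\|\eta(\cdot,t)\|_{L^p(\mathbb T)}\,dt.$$

*Linear estimate.* We use the Wiener and Paley–Wiener theorems [15, Chapter 2]. If $e^{-\beta t}\varphi\in L^1(\mathbb R_+)$ and $1-\hat\varphi\ne0$ on $\operatorname{Re}z=\beta$, then $\delta_0-\varphi$ has a convolution inverse $\delta_0+\rho$ with $e^{-\beta t}\rho\in L^1(\mathbb R)$. If $1-\hat\varphi\neq0$ on $\operatorname{Re}z\ge\beta$, then $\rho$ is supported in $\mathbb R_+$.

On the span of the Fourier modes with $|w_k|\int_0^\infty e^{-\beta t}|\chi|\le1/2$, the operator $\eta\mapsto w*(\chi\star\eta)$ has norm at most $1/2$ for $[\cdot]_2$. On each of the finitely many other modes, apply the theorems to $\varphi=w_k\chi$. Provided $[\eta]_\infty<\infty$, this gives $[\eta]_2\le C[w*\psi]_2$. Inserting this in (4.8), we obtain $[\eta]_\infty\le C[\psi]_1$, with $C$ independent of $t_1$.

*Nonlinear estimate.* Suppose that
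$$\int_t^{t+1}|\eta(x,s)|\mathbf 1_{\{s\le t_1\}}\,ds\le\delta\quad\text{for all }x,t.\tag{4.9}$$
Replacing $I$ by $I_*$ after $t_1$ does not change $\psi$ before $t_1$. All time shifts of the modified inputs lie in $\mathcal I_{2A}$, and they tend to $I_*$ uniformly as $\delta\to0$. Lemma 4.1(b) and (c) then give $[\psi^1]_1\le C\epsilon_0$ and $[\psi^2]_1\le o(1)[\eta]_\infty$, where $o(1)$ refers to $\delta\to0$. For small $\delta$ we conclude that
$$[\eta]_\infty\le C_1\epsilon_0.\tag{4.10}$$

*Stability.* Here $\beta<0$. The quantity $[\eta]_\infty$ is finite, is continuous in $t_1$, vanishes at $t_1=0$, and dominates the left side of (4.9). If $C_1\epsilon_0<\delta$, it can never reach $\delta$, so (4.10) holds for every $t_1$. Then (4.4), (4.5) and Lemma 4.1(b) give the required decay with $\sigma=-\beta$.

*Instability.* For $0<\epsilon<1/2$, take
$$p_0(x)=(1-2\epsilon)g+\epsilon(1+\cos kx)\nu+\epsilon(1-\cos kx)\delta_r,$$
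so that $\epsilon_0\le4\epsilon$. Suppose a solution satisfies $\int_t^{t+1}|n-n_*|\le\delta/w_0$ for all $x,t$. Then $[\eta]_\infty<\infty$, and (4.9) and (4.10) hold.

Take the $k$th Fourier coefficient of (4.8) and its Laplace transform at $z_0$. Since $D_k(z_0)=0$ and $w_k\ne0$,
$$0=\int_0^\infty\!\!\int_{\mathbb T}e^{-z_0t-ikx}\psi\,dx\,dt=\epsilon\Big(\frac{\pi\hat\chi(z_0)}{g(r)}+o(1)\Big).$$
The second equality uses (4.10) for $\psi^2$. For $\psi^1$ it uses Lemma 4.1(c), applied to $\nu-\delta_r$ and to $\nu+\delta_r-2g$. The term $o(1)$ is uniform in $\epsilon$. As $\hat\chi(z_0)=1/w_k\neq0$, this is impossible for small $\delta$. ∎

### 4.4. Proof of Theorem 3.3

The following obstruction is an instance of $S^1$-degree theory [10, 17]. We give a direct proof. Let the circle act on $V=\mathbb R\times\mathbb C^M$ by $\vartheta\cdot(\zeta_k)_{k=0}^M=(e^{ik\vartheta}\zeta_k)_{k=0}^M$.

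**Lemma 4.4.** *Let $B$ be a closed two-dimensional disc. Let $m_0:\partial B\to(0,\infty)$ and $m_1,\dots,m_M:\partial B\to\mathbb C\setminus\{0\}$ be continuous. Suppose that, for one orientation of $\partial B$, the winding numbers $d_1,\dots,d_M$ of $m_1,\dots,m_M$ are nonnegative and not all zero. Then there is no continuous map $\Psi:B\times(V\setminus\{0\})\to V\setminus\{0\}$, equivariant in $\zeta$, with $\Psi(p,\zeta)=(m_k(p)\zeta_k)_k$ for $p\in\partial B$.*

*Proof.* Suppose $\Psi$ exists. Identify $B$ with the set $\{|p|\ge1\}$ in the Riemann sphere $S^2$, so that the given orientation of $\partial B$ is counterclockwise. Choose distinct points $p_k$ with $|p_k|<1/2$.

On the unit circle, $m_k(p)=(p-p_k)^{d_k}e^{h_k(p)}$ with $h_k$ continuous, where $d_0=0$ and $h_0$ is real. Extend each $h_k$ continuously to the unit disc so that it vanishes for $|p|\le1/2$. The formula $(m_k(p)\zeta_k)_k$ then extends $\Psi$ to a $V$-valued map on $S^2\times(V\setminus\{0\})$.

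For $t\in[-1,1]$ and $y$ in the unit sphere of $\mathbb C^M$, put
$$\zeta(t,y)=\big(t,\,(1-t^2)y_1,\,(1-t^2)y_2^2,\dots,(1-t^2)y_M^M\big)\neq0.$$
Both $\zeta(t,y)$ and $\Psi(p,\zeta(t,y))$ are equivariant for the free action $y\mapsto e^{i\vartheta}y$. They therefore define two sections of one oriented vector bundle of rank $2M+1$ over the oriented $(2M+1)$-manifold $S^2\times(-1,1)\times\mathbb{CP}^{M-1}$.

At $t=\pm1$ the vector $\zeta$ is fixed by the circle, so $\Psi(p,\zeta)$ is a nonzero real multiple of $\zeta$. The multiple is positive for $|p|\le1$, hence for all $p$. The linear homotopy between the two sections thus has no zeros near $t=\pm1$. It follows that the sections have the same number of zeros, counted with indices.

The first section has no zeros. The second vanishes exactly at the points where $p=p_k$, $t=0$ and $y$ lies on the $k$th axis, for those $k$ with $d_k>0$. In the chart $y_k=1$ it equals, up to positive factors in each component,
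$$\Big(t,\ (p-p_k)^{d_k},\ \big((p-p_j)^{d_j}y_j^j\big)_{j\ne k}\Big).$$
This is the identity in $t$ times a holomorphic map with an isolated zero, so its index is positive. There is at least one such point, which is a contradiction. ∎

*Proof of Theorem 3.3.* We write $\bar U$ for the mean of a function $U$ on $\mathbb T$.

**Step 1: the wave equation.** Let $0\le U\in C(\mathbb T)$ and $0<c<\infty$. By Lemma 4.1(b), the neuron driven by $U(ct)$, $t\in\mathbb R$, has a unique $2\pi/c$-periodic family of laws. Write its firing rate as $n(t)=N_{c,U}(ct)$.

This rate is bounded. Indeed, $n(t)=\int n(s)q(t,s)\,ds$ for every $t$, where $q=\tau u^{\tau-1}|u'|\mathbf 1_{\{s<t<t^*(s)\}}$ and $u$ solves (2.2) with $\Lambda(s)=r$. Since $u$ is concave and $u'$ is bounded,
$$q(t,s)\le C(t^*(s)-t)^{\min(\tau,1)-1}.$$
The Wronskian of $u$ and $\partial_su$ gives $dt^*/ds=(r^2+b+U(cs))/u'(t^*)^2$, which is positive, continuous and periodic. After the substitution $s\mapsto t^*(s)$, finitely many applications of Young's inequality take $n$ from $L^1_{\rm loc}$ to $L^\infty$. The integral identity then bounds $n$ at every $t$.

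Therefore any nonconstant solution of
$$U=w*N_{c,U},\qquad0<c<\infty,\tag{4.11}$$
yields a travelling wave with input $U(x+ct)$.

We extend the notation by setting $N_{0,U}=\Gamma\circ U$ and $N_{\infty,U}\equiv\Gamma(\bar U)$. For every $c\in[0,\infty]$, Lemma 4.1(a) gives
$$\bar N_{c,U}\le C_L+\bar U/L.\tag{4.12}$$

**Step 2: a representation that is continuous up to $c=0$ and $c=\infty$.** Let $U_{c,y}$ be the input $t\mapsto U(y+ct)$, and let $U_{\infty,y}\equiv\bar U$. Define
$$\mathcal G_{c,U}(x,y)=\int_0^\infty w(x-y-ct)\,\chi_{U_{c,y}}(t)\,dt,\qquad(\mathcal K_{c,U}\eta)(x)=\int_{\mathbb T}\mathcal G_{c,U}(x,y)\eta(y)\,dy,$$
with $w$ replaced by $\bar w$ when $c=\infty$. Then
$$w*N_{c,U}=I_*+\mathcal K_{c,U}(U-I_*).\tag{4.13}$$
For $0<c<\infty$, this follows by sending the initial time to $-\infty$ in (4.5) and convolving with $w$. For $c\in\{0,\infty\}$ it follows from (4.6).

The input $U_{c,y}$ depends continuously on $(c,U,y)$ in the sense of Section 4.1, including at $c=\infty$. So $\chi_{U_{c,y}}$ is continuous in $L^1(\mathbb R_+)$. The factor $t\mapsto w(x-y-ct)$ is bounded and weak-$*$ continuous in $(c,x,y)$, again including $c=\infty$. Thus $\mathcal G$ is jointly continuous in $(c,U,x,y)$.

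For $U$ and $\eta$ in bounded sets and all $c$, the functions $\mathcal K_{c,U}\eta$ are bounded and equicontinuous, by Lemma 4.1(b) and the uniform continuity of $w$.

**Step 3: a three-parameter family.** Let $\Sigma$ be the unit sphere of $C(\mathbb T)$. For $\eta\in\Sigma$ and $R>0$, put $\eta_R=\max(\eta,-I_*/R)$, and let $\eta_0=\eta$. Then $U=I_*+R\eta_R$ is the positive part of $I_*+R\eta$. For $c\in[0,\infty]$, $\alpha\in[0,1]$ and $R\ge0$, set
$$\Psi(c,\alpha,R;\eta)=\eta-\alpha\,\mathcal K_{c,U}\eta_R.$$
This map is continuous, since $\eta_R=\eta$ for $R\le I_*$. It commutes with translations of $\mathbb T$.

Consider a zero of $\Psi$ with $R>0$. By (4.13), $I_*+R\eta=(1-\alpha)I_*+\alpha\,w*N_{c,U}\ge0$. Hence $U=I_*+R\eta$, and
$$U=(1-\alpha)I_*+\alpha\,w*N_{c,U},\qquad\|U-I_*\|_\infty=R.\tag{4.14}$$
Suppose that there is no travelling wave. We then have the following restrictions on such a zero.

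- We have $R<R_1$ for a fixed $R_1$. Indeed, (4.12) with $L=2w_0$ and (4.14) give $\bar N_{c,U}\le2C_L+n_*$, which bounds $\|U\|_\infty$.
- We have $\alpha\neq0$, since $\eta\neq0$.
- We have $c\notin\{0,\infty\}$. Otherwise $N_{c,U}=\Gamma\circ U$, because for $c=\infty$ equation (4.14) makes $U$ constant. Both $N_{c,U}$ and $n_*$ are then fixed points of (4.3) with $a=(1-\alpha)I_*$. This forces $U=I_*$, contrary to $R>0$.
- We have $\alpha\ne1$. Otherwise $U$ solves (4.11), so it is constant, and again $U=I_*$.

On the face $R=0$, the map $\Psi$ is the Fourier multiplier with symbol
$$m_k(c,\alpha)=1-\alpha w_k\hat\chi(ikc).$$
Here $m_k(\infty,\alpha)=1$ for $k\ge1$, while $m_0=1-\alpha w_0\hat\chi(0)>0$ for every $c$.

Let $k\ge1$. By (4.7), $m_k$ is real and positive on the edges $\alpha=0$, $c=0$ and $c=\infty$. On the edge $\alpha=1$ it equals $D_k(ikc)$, which is nonzero by hypothesis. Let $Z_k$ be the number of zeros of $D_k$ in $\operatorname{Re}z>0$. By the argument principle and the symmetry $D_k(\bar z)=\overline{D_k(z)}$, the argument of $D_k(ikc)$ increases by $\pi Z_k$ as $c$ decreases from $\infty$ to $0$. So, for one orientation, each $m_k$ winds $Z_k/2$ times around the boundary of this face. These numbers are nonnegative and not all zero. Here we use that $Z_0=0$, which is shown independently at the start of Section 4.5.

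**Step 4: reduction to Lemma 4.4.** Let $B$ be the union of the five faces of the box $[0,\infty]\times[0,1]\times[0,R_1]$ other than $R=0$. It is a disc, and its boundary is that of the face $R=0$. By Step 3, $\Psi$ has no zero on $B\times\Sigma$. Since $\eta-\Psi$ has relatively compact range, $\|\Psi\|_\infty\ge\delta$ on $B\times\Sigma$ for some $\delta>0$.

The Fejér operators $\mathcal F_M$ commute with translations and converge to the identity uniformly on compact sets. For large $M$, the map $\Psi_M=\eta-\alpha\mathcal F_M\mathcal K_{c,U}\eta_R$ therefore satisfies $\|\Psi_M-\Psi\|_\infty<\delta$, and it has no zero on $B\times\Sigma$.

On $\partial B$, the map $\Psi_M$ is a multiplier whose zeroth symbol is positive. Testing on $\eta=\cos kx$ shows that its $k$th symbol differs from $m_k$ by less than $\delta\le|m_k|$, so the winding numbers are unchanged.

Take $M$ so large that $Z_k>0$ for some $k\le M$. Restrict $\Psi_M$ to the space $V$ of real trigonometric polynomials of degree at most $M$, and extend it from $V\cap\Sigma$ to $V\setminus\{0\}$ by positive homogeneity. The resulting map contradicts Lemma 4.4. ∎

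### 4.5. Proof of Theorem 3.2

For $\gamma\in\mathbb R$, define the entire functions
$$E(z)=(1-\gamma)\hat S_0(z)+\gamma\hat S_1(z),\qquad G(z)=zE(z)=1-(1-\gamma)\hat q_0(z)-\gamma\hat q_1(z).$$
For $\gamma=\gamma_k$ we have $D_k=E/\hat S_0$. Moreover $D_k(0)\neq0$ by (4.7).

**Part 1.** If $w_k\ge0$, then $\gamma_k\in[0,1)$. For $\operatorname{Re}z\ge0$, $z\ne0$, the convex combination $(1-\gamma_k)\hat q_0+\gamma_k\hat q_1$ has modulus less than one. So $D_k$ has no zero in $\operatorname{Re}z\ge0$. This always applies to $k=0$. If it applies to every $k$, Lemma 4.3 gives part 1.

**Part 2.** We first extend the problem to $\tau=0$. By (2.3), $I_*$ is determined by
$$w_0=\frac I{\Gamma(I)}=\int_r^\infty\frac{I}{\lambda^2+b+I}\Big(\frac{r^2+b+I}{\lambda^2+b+I}\Big)^{\tau/2}d\lambda.$$
The right side is analytic for $I>0$ and $\tau>-1$. For $\tau\ge0$ its $I$-derivative is positive, and for $\tau=0$ it increases from $0$ to $\infty$. Thus $I_*$, $T$ and $\gamma_k$ are analytic in $\tau\in[0,\infty)$, with $I_*>0$ also at $\tau=0$.

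The function $v(y)/y$ is positive and analytic. After rescaling the integration variables by $T$, formula (3.1) therefore shows that $E$ is analytic in $(z,\gamma,\tau)$, up to and including $\tau=0$.

The next lemma is a continuous version of the Eneström–Kakeya argument; see [11].

**Lemma 4.5.** *For $\tau=0$ and $\gamma<0$, the function $E$ has zeros, and all of them lie in $\operatorname{Re}z>0$.*

*Proof.* At $\tau=0$ we have $E(z)=\int_0^Te^{-za}(1+|\gamma|v(a)^2)\,da$. So $E(0)>0$, and integration by parts shows that any zero satisfies
$$1+|\gamma|=e^{zT}+|\gamma|\int_0^Te^{z(T-a)}(v^2)'(a)\,da.$$
Since $(v^2)'$ is a probability density, this is impossible for $\operatorname{Re}z\le0$, $z\ne0$.

An entire function of exponential type without zeros has the form $e^{c_1z+c_2}$. Such a function cannot tend to zero in both directions of the imaginary axis, as $E$ does. So $E$ has a zero. ∎

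**Lemma 4.6.** *There is $\tau_1>0$ such that, for all but countably many $\tau\in(0,\tau_1)$, no $D_k$ vanishes on the imaginary axis.*

*Proof.* By part 1, only modes with $w_k<0$ matter. From (3.1),
$$q_0(a)=(v^\tau)'(T-a),\qquad q_1(a)=(2+\tau)\int_0^{T-a}(vv')(a+y)\,(v^\tau)'(y)\,dy.$$
As $\tau\to0$, the probability measure $(v^\tau)'dy$ concentrates at $0$. Hence
$$\int_0^T(T-a)q_0(a)\,da\to0,\qquad\text{and $q_1$ converges in $L^1$}.\tag{4.15}$$

*Imaginary zeros are simple.* Suppose that $G(i\xi)=0$ along a sequence of parameters with $\tau\to0$, $\gamma\in[-1,0)$ and $\xi>0$. By Lemma 4.5, along a subsequence either $\gamma\to0$ or $\xi\to\infty$. At a zero of $G$,
$$G'(i\xi)=T-\int_0^T(T-a)e^{-i\xi a}\big((1-\gamma)q_0+\gamma q_1\big)\,da.$$
In both cases the integral tends to zero, by (4.15) and the Riemann–Lebesgue lemma. Since $T$ has a positive limit, there is $\tau_1\in(0,1)$ such that all these zeros are simple when $\tau<\tau_1$ and $\gamma\in[-1,0)$.

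*They cannot persist.* Fix $k$ with $w_k<0$, and let
$$\mathcal Z=\{(\xi,\tau)\in(0,\infty)\times(0,\tau_1):D_k(i\xi)=0\}.$$
Near a point of $\mathcal Z$, the zeros of $E$ form a single analytic branch $z(\tau)$. So either the point is isolated in $\mathcal Z$, or $\operatorname{Re}z(\tau)$ vanishes identically and $\mathcal Z$ is locally a graph over $\tau$.

For $\tau$ in a compact subset of $(0,\tau_1)$, the coordinate $\xi$ on $\mathcal Z$ is bounded away from zero, because $E(0)\neq0$. It is bounded above by the Riemann–Lebesgue lemma, because $q_0$ and $q_1$ vary continuously in $L^1$. The non-isolated points of $\mathcal Z$ thus project to $(0,\tau_1)$ by a proper local homeomorphism. If there is any such point, there is a continuous branch $\xi(\tau)$ over all of $(0,\tau_1)$.

Along this branch, $\gamma_k$ tends to a negative limit as $\tau\to0$. Lemma 4.5 forces $\xi(\tau)\to\infty$. Hence $\hat q_1(i\xi)\to0$, and the equation $G=0$ shows that $\hat q_0(i\xi)$ tends to a positive number. By continuity, $e^{i\xi T}=-i$ for arbitrarily small $\tau$, and for these values $\operatorname{Im}(e^{i\xi T}\hat q_0(i\xi))$ is eventually negative. However,
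$$\operatorname{Im}\big(e^{i\xi T}\hat q_0(i\xi)\big)=\int_0^T(v^\tau)'(y)\sin\xi y\,dy\ge0,$$
because $(v^\tau)'$ is nonnegative and nonincreasing for $\tau<1$.

So every point of $\mathcal Z$ is isolated, and $\mathcal Z$ is countable. Taking the union over $k$ proves the lemma. ∎

Now let $w_\ell<0$. By Lemma 4.5 and Hurwitz's theorem, there is $\tau_0\in(0,\tau_1)$ such that $D_\ell$ has a zero in $\operatorname{Re}z>0$ for every $\tau<\tau_0$. Lemma 4.3 gives the instability.

For the waves, consider the kernel
$$w^{(\ell)}(x)=\frac1\ell\sum_{j=0}^{\ell-1}w\Big(\frac{x+2\pi j}\ell\Big).$$
It satisfies Assumption 1 and has Fourier coefficients $w_{k\ell}$. It therefore has the same uniform state as $w$, and its dispersion functions are the $D_{k\ell}$. By Lemma 4.6 and Theorem 3.3, it has a travelling wave $p_t(x)$ for all but countably many $\tau<\tau_0$. Then $p_t(\ell x)$ is a $2\pi/\ell$-periodic travelling wave for $w$.

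**Part 3.** Let $\tau=1$, $w_k<0$ and $\gamma\in[\gamma_k,0]$. Put $\phi=\omega T\le\pi/2$ and $\theta=|\gamma|/\sin^2\phi\in[0,1)$. Evaluating (3.1) gives
$$H(a):=\sin\phi\,\big[(1-\gamma)S_0+\gamma S_1\big](a/\omega)=\sin(\phi-a)+\theta\sin a\,(\cos a-\cos\phi)$$
for $0\le a\le\phi$. We claim that $\int_0^\phi H(a)\sin\xi a\,da>0$ for every $\xi>0$.

This is clear for $\xi\phi\le\pi$, since $H>0$ on $[0,\phi)$. For larger $\xi$, write $-H''=\sin(\phi-a)+\theta h(a)$, where $h(a)=\sin a\,(4\cos a-\cos\phi)$. The first term is nonnegative and nonincreasing, so its sine transform is nonnegative. The function $h$ is concave with values in $[0,2]$, so $|\int_0^\phi h\sin\xi a\,da|\le4/\xi$. Two integrations by parts now give
$$\xi^2\int_0^\phi H(a)\sin\xi a\,da\ge\xi\sin\phi-(1+\theta\sin^2\phi)\sin\xi\phi-\frac4\xi.$$
Note that $\xi\ge\xi\sin\phi\ge2\xi\phi/\pi$. If $\pi<\xi\phi\le2\pi$, then $\sin\xi\phi\le0$ and the right side exceeds $2-2=0$. If $\xi\phi>2\pi$, it exceeds $4-2-1=1$. This proves the claim.

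It follows from the claim and (4.7) that $1-\alpha w_k\hat\chi$ has no zero on the imaginary axis for any $\alpha\in[0,1]$. By the argument principle, its number of zeros in $\operatorname{Re}z>0$ does not depend on $\alpha$, and it is zero for $\alpha=0$. So no $D_k$ vanishes on $\operatorname{Re}z\ge0$, and Lemma 4.3 completes the proof. ∎
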